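# One offer per seller: optimal posted-price procurement for monotone submodular valuations

Claude

*Autonomous unpublished manuscript*

**Keywords:** Mechanism design, Budget-feasible, Posted prices, Pricing complexity

## Abstract

A buyer with a monotone submodular valuation $f$ faces $n$ sellers with private costs. Han, Zhang and Cui showed that one price per seller and linearly many value queries suffice for a constant approximation under a budget. We ask how much a mechanism this simple has to lose.

Our main result is a randomized posted-price mechanism that chooses the order of its offers, approaches each seller at most once, and makes $\mathcal O(n/\epsilon)$ value queries. With no information about the costs, it gives the buyer an expected surplus (value minus payments) of at least $(1-1/e-\epsilon)f(O)-c(O)$ for every set $O$. No truthful mechanism achieves a coefficient above $1-1/e$.

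As a consequence, if the costs have a known and arbitrarily correlated prior and the budget must hold in expectation, posted prices obtain a $1-1/e-\epsilon$ fraction of the full-information optimum. This is also optimal. For a hard budget and no prior, we show that the best ratio of deterministic auctions with one offer per seller is exactly $3.146\ldots$ in large markets.

## 1. Introduction

A crowdsourcing platform that recruits workers, or an advertiser that recruits seed users, has to buy from people whose costs it does not know. Its valuation usually has diminishing returns, so what one seller is worth depends on who else has agreed to sell. Singer [17] formalized this problem under a budget and called its solutions budget-feasible mechanisms (BFMs).

The simplest way to deal with a seller is to name one price and let her take it or leave it. This is obviously strategyproof [15] and reveals only one bit about her cost. Han, Zhang and Cui [12] measure this kind of simplicity by the *pricing complexity* of an auction, the largest number of prices shown to one seller. Their TripleEagle auctions have pricing complexity one and make linearly many value queries.

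A mechanism of this kind faces three possible losses. It must pay sellers more than their costs, it cannot optimize a submodular function exactly, and it cannot return to a seller who has refused. Each of the first two is known to cost a factor $1-1/e$ on its own. We show that, for the buyer's surplus and for budgets that hold in expectation, all three together cost a single factor $1-1/e$.

### 1.1. Main results of the related work

**Prior-free BFMs.** Balkanski et al. [3] give a deterministic clock auction of ratio 4.75 for monotone submodular valuations, and ask whether simpler formats achieve a constant ratio. TripleEagle [12] achieves 4.45 deterministically and 4.08 with randomization. Han and Lu [11] improve both ratios to 3.796. These auctions may discard a seller who has accepted. Charalampopoulos et al. [7] obtain a large constant ratio with randomized posted prices.

In large markets, Anari, Goel and Nikzad [1] obtain the optimal fraction $1-1/e$ for additive valuations, and Jalaly and Tardos [14] obtain ratio 2.58 for submodular valuations in polynomial time. Both use sealed bids.

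**Bayesian BFMs.** For independent costs and large markets, Balkanski and Hartline [4] compute posted prices that respect a hard budget. For submodular valuations, these prices obtain about a $(1-1/e)^2$ fraction of the value of the optimal truthful mechanism.

**Value minus cost.** When costs are public, one can efficiently find $S$ with $f(S)-c(S)\ge(1-1/e-\epsilon)f(O)-c(O)$, and the coefficient $1-1/e$ is optimal for polynomially many value queries [18,10,13]. Deng et al. [8] obtain this welfare bound with a truthful sealed-bid auction that leaves the buyer a non-negative surplus. Their posted-price mechanism has coefficient $1/2$ and works in an adversarial order. For the buyer's surplus, no purely multiplicative prior-free guarantee is possible [9].

### 1.2. Limitations of prior art and our contributions

Among these results for submodular valuations, those that reach $1-1/e$ use the costs or the bids, and do not charge the objective for the rent paid to the sellers. Those that make one offer per seller stay well below $1-1/e$. We prove the following for monotone submodular valuations.

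- **Optimal surplus by posted prices (Theorems 1 and 2).** A randomized prior-free mechanism makes at most one offer to each seller, in an order of its choice, and buys from everyone who accepts. It makes $\mathcal O(n/\epsilon)$ value queries and satisfies
$$\mathbb E[f(S)-p(S)]\ge(1-1/e-\epsilon)f(O)-c(O)\quad\text{for every }O,$$
where $p(S)$ is the total payment. So the buyer keeps, after paying the sellers, the whole guarantee of the optimal algorithms for public costs. No truthful mechanism has a larger coefficient.

- **Optimal value under a budget in expectation (Theorem 3).** For any known joint distribution of costs, a lottery over two scalings of this mechanism obtains a $1-1/e-\epsilon$ fraction of the full-information optimum. Compared with [4], the ratio and the benchmark are stronger, and neither independence nor a large market is needed. The budget constraint is weaker.

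- **The exact ratio of deterministic single-offer auctions in large markets (Theorem 4).** With a hard budget and no prior, no deterministic auction of pricing complexity one has a ratio below $3.146\ldots$. The pricing rule of [12] attains this ratio in large markets. The lower bounds in [12] concern only its own algorithm.

We do not obtain $1-1/e$ under a hard budget.

Our mechanism starts from two known ideas. For one seller of value $m$, the minimax-regret price has density $1/(m-\pi)$ on $[0,(1-1/e)m]$. This is due to Bergemann and Schlag [5], and it also underlies [1]. For public costs, distorted greedy algorithms [10,13] buy a seller whose cost is at most $a$ times her marginal gain, where $a$ grows from $1/e$ to $1$. We implement this growth in passes, as in threshold greedy [2].

The difficulty is that the single-seller distribution uses all of the available probability, while the marginal gain $m$ can fall unpredictably as other sellers accept. Our main technical contribution, Lemma 1, is an online rule for timing and pricing one offer that loses nothing against any such sequence of falls.

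Section 2 gives the definitions. Section 3 treats the surplus, Section 4 treats budgets in expectation, and Section 5 treats deterministic auctions. The two longer proofs are in the appendices.

## 2. Preliminaries

Each seller $u$ in a set $\mathcal N$ of size $n$ has a private cost $c(u)\ge0$. The valuation $f:2^{\mathcal N}\to\mathbb R_{\ge0}$ is monotone and submodular, with $f(\emptyset)=0$. We write $f(u\mid X)=f(X\cup\{u\})-f(X)$ and $c(X)=\sum_{u\in X}c(u)$. Throughout,
$$T=1-1/e.$$

A *single-offer auction* adaptively picks sellers and shows each at most one price $p(u)$, which $u$ accepts if and only if $c(u)\le p(u)$. It then chooses winners $S$ among those who accepted and pays $p(S)=\sum_{u\in S}p(u)$. A *posted-price mechanism* is a single-offer auction in which everyone who accepts wins. Both formats are individually rational and obviously strategyproof for every outcome of their random choices.

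As in [12], we measure efficiency by value queries. The remaining work of our mechanism consists of manipulating, integrating and sampling one-dimensional piecewise rational densities, whose description size depends only on $\epsilon$. We assume exact real computation for these steps.

## 3. Randomized posted prices for monotone submodular valuations

Fix an integer $K\ge1$. Put $h=T/K$ and $a_j=1/e+(j-1)h$, so that $a_{K+1}=1$. The mechanism scans the sellers $K$ times. In pass $j$ it computes a seller's current marginal gain $m_j$ and decides at random whether to use its one offer to her. The measure $\nu_j$ below gives the probability of making the offer in pass $j$ at each price.

**Lemma 1.** *There is a rule that reads any sequence $m_1\ge\dots\ge m_K\ge0$ and produces measures $\nu_1,\dots,\nu_K$ of total mass at most one, with the following properties. The measure $\nu_j$ depends only on $m_1,\dots,m_j$ and is supported on $[0,a_{j+1}m_j]$. For every $c\ge0$, writing $r_j(c)=1-\sum_{i\le j}\nu_i[c,\infty)$,*
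$$\sum_{j=1}^K h\,m_j\,r_j(c)\le c+\sum_{j=1}^K\int_{\pi\ge c}(a_jm_j-\pi)\,d\nu_j(\pi).\tag{1}$$

The left side of (1) is the marginal gain that a seller of cost $c$ still has while she is not bought. The right side is her cost plus the discount at which she is bought.

Appendix A constructs the rule. It keeps a plan of future offers that would give (1) if the marginal gain never fell again. When the marginal gain falls, the highest planned prices are no longer needed, and the rule uses their probability to repair the lower ones.

> **Algorithm 1:** OneOffer$(f,K)$
>
> 1. Set $S\leftarrow\emptyset$ and $g\leftarrow f/(1+h)$.
> 2. For $j=1,\dots,K$, and for each seller $u$ who has had no offer, in a fixed order:
>    - Set $m_{u,j}\leftarrow g(u\mid S)$, and obtain $\nu_{u,j}$ from $m_{u,1},\dots,m_{u,j}$ by Lemma 1.
>    - With probability $|\nu_{u,j}|/(1-\sum_{i<j}|\nu_{u,i}|)$, offer $u$ a price $p(u)$ drawn from $\nu_{u,j}/|\nu_{u,j}|$.
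>    - If $u$ accepts, add her to $S$ and pay her $p(u)$.
> 3. Return $S$.

Here $|\nu|$ denotes total mass, and different sellers use independent random bits.

### 3.1. Performance analysis of OneOffer

**Theorem 1.** *Let $f$ be monotone submodular and let $K=\lceil1/\epsilon\rceil$. OneOffer is a posted-price mechanism that makes at most $nK$ value queries and always satisfies $p(S)\le f(S)$. For every cost vector and every $O\subseteq\mathcal N$,*
$$\mathbb E[f(S)-p(S)]\ge(1-1/e-\epsilon)f(O)-c(O).$$

**Proof.** Each pass makes at most one query per seller. For a winner $u$ bought in pass $j$, write $a(u)=a_j$ and $m(u)=m_{u,j}$. Then $\sum_{u\in S}m(u)=g(S)$ and
$$p(u)\le(a(u)+h)\,m(u)\le m(u).\tag{2}$$
In particular, $p(S)\le f(S)$.

Fix a seller $u$ and the random bits of all other sellers. Consider the run in which $u$ rejects any offer, and let $\hat m_{u,j}$ be her marginal gain under $g$ at her turn in pass $j$ of that run. This sequence is non-increasing and does not depend on her own bits. The real run agrees with that run until $u$ accepts. So the time and price of her offer have the law that Lemma 1 assigns to $(\hat m_{u,j})_j$.

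Let $S_j$ be the set of winners after pass $j$. Applying (1) with $c=c(u)$ and averaging over the other sellers' bits gives
$$\mathbb E\Big[\sum_j h\,\hat m_{u,j}\mathbf 1_{u\notin S_j}\Big]\le c(u)+\mathbb E\big[(a(u)m(u)-p(u))\mathbf 1_{u\in S}\big].\tag{3}$$

By monotonicity and submodularity, every run satisfies
$$g(O)\le g(S_j)+\sum_{u\in O}\hat m_{u,j}\mathbf 1_{u\notin S_j}.$$
Multiply by $h$ and sum over $j$. Since $\sum_jh\,g(S_j)=\sum_{u\in S}(1-a(u))m(u)$, inequality (3) gives
$$Tg(O)-c(O)\le\mathbb E\Big[\sum_{u\in S}(1-a(u))m(u)+\sum_{u\in S\cap O}(a(u)m(u)-p(u))\Big].$$
By (2), the last sum is at most $\sum_{u\in S}((a(u)+h)m(u)-p(u))$. Hence the right side is at most $\mathbb E[(1+h)g(S)-p(S)]=\mathbb E[f(S)-p(S)]$. Finally, $T/(1+h)\ge T-\epsilon$. □

Since $c(S)\le p(S)$, the same bound holds for the welfare $f(S)-c(S)$.

### 3.2. Lower bounds

The following argument is standard [5,1].

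**Theorem 2.** *Let there be one seller, of value 1, whose cost satisfies $\Pr[c\le\pi]=1/(e(1-\pi))$ for $\pi\in[0,T]$. Every mechanism that is truthful and individually rational in expectation has expected surplus at most $1/e=T-\mathbb E[c]$. Hence no such mechanism satisfies Theorem 1 with a coefficient above $1-1/e$.*

**Proof.** By Myerson's characterization [16], the allocation probability $x(c)$ is non-increasing, and the expected payment is at least $c\,x(c)+\int_c^Tx$. So the mechanism does no better than a lottery over posted prices in $[0,T]$. Each such price earns $(1-\pi)\Pr[c\le\pi]=1/e$. Integration gives $\mathbb E[c]=1-2/e$. □

## 4. Posted-price BFM with a budget in expectation

Let the cost vector be drawn from any joint distribution, and let $B>0$. Define
$$\mathrm{OPT}^+=\sup\{\mathbb E[f(O)]:\ \mathbb E[c(O)]\le B\},$$
where the random set $O$ may depend on all the costs. This is the value of a buyer who sees the costs and pays exactly those. It bounds the expected knapsack optimum, and the value of every individually rational mechanism with expected payment at most $B$.

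**Theorem 3.** *For every monotone submodular $f$, every known joint distribution of costs and every $\epsilon\in(0,1)$, there is a posted-price mechanism with expected payment at most $B$ and expected value at least $(1-1/e-2\epsilon)\mathrm{OPT}^+$. It runs OneOffer$(\lambda f,\lceil1/\epsilon\rceil)$, where $\lambda$ is drawn from at most two values. No truthful and individually rational mechanism guarantees a fraction above $1-1/e$ in this setting.*

**Proof.** Assume $\mathrm{OPT}^+>0$. Let $V(\lambda)$ be the expectation of $f(S)$, and $P(\lambda)$ the expected payment, when OneOffer is run on $\lambda f$. Applying Theorem 1 to each cost vector gives
$$V(\lambda)\ge\frac{P(\lambda)}{\lambda},\qquad V(\lambda)\ge(T-\epsilon)\mathrm{OPT}^++\frac{P(\lambda)-B}{\lambda}.\tag{4}$$
Put $\lambda_i=(1+\epsilon)^iB/f(\mathcal N)$, so that $P(\lambda_0)\le B$. Take the first $i$ with $P(\lambda_i)>B$ or $\lambda_i\ge B/(\epsilon\,\mathrm{OPT}^+)$. If $P(\lambda_i)\le B$, then (4) shows that $\lambda_i$ alone suffices.

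Otherwise, mix $\lambda_{i-1}$ and $\lambda_i$ so that the expected payment is exactly $B$, and let $V$ be the resulting expected value. The first inequality in (4) gives $V\ge B/\lambda_i$. The second gives
$$V\ge(T-\epsilon)\mathrm{OPT}^++\frac B{\lambda_i}-\frac B{\lambda_{i-1}}\ge(T-\epsilon)\mathrm{OPT}^+-\epsilon V.$$
This proves the guarantee.

For the lower bound, take the seller of Theorem 2 and $B=1-2/e$. Then $\mathrm{OPT}^+=1$, while any mechanism has expected value at most $1/e+B=T$. □

The prior is used only to choose $\lambda$. Once it is chosen, a run makes $\mathcal O(n/\epsilon)$ value queries.

## 5. Deterministic single-offer BFMs

We now return to the model of [12]. There is no prior, $p(S)\le B$ must always hold, and the benchmark is $\mathrm{OPT}=\max\{f(O):c(O)\le B\}$. Let $v_{\max}=\max_uf(\{u\})$ and
$$C^*=\min_{\gamma>0}\frac{1+\gamma}{1-e^{-\gamma}}=3.146\ldots$$

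**Theorem 4.**

*(a) For every $C<C^*$ and every integer $\ell\ge1$, there is an $n$ with the following property. For $f(S)=|S|$, every deterministic budget-feasible single-offer auction has a cost vector in $[0,B]^n$ on which $\mathrm{OPT}\ge\ell$ and $\mathrm{OPT}>C\,f(S)$.*

*(b) For monotone submodular $f$, a deterministic budget-feasible single-offer auction with $\mathcal O(n)$ value queries obtains $f(S)\ge\mathrm{OPT}/C^*-2v_{\max}$.*

Thus $C^*$ is the optimal ratio as $v_{\max}/\mathrm{OPT}\to0$. Singer's deterministic sealed-bid mechanism has ratio 2 for $f(S)=|S|$ [17], so the restriction to one offer has a real cost for deterministic auctions.

Part (a) is the new statement. Part (b) uses the pricing rule of [12] with a logarithmic payment bound of the kind used in [11]. The function defining $C^*$ appears in [12, Lemma 12] as a lower bound for TripleEagleRan. The same constant occurs in online submodular maximization with free disposal [6]. The proof is in Appendix B.

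## 6. Conclusion

For monotone submodular valuations, one randomized offer per seller and linearly many value queries give the optimal coefficient $1-1/e$ for the buyer's surplus. With a known prior, they also give the optimal ratio under a budget in expectation. We leave open whether randomized single-offer auctions reach $1-1/e$ in large markets with a hard budget and no prior, and whether Theorem 1 holds when the sellers arrive in random order.

## Appendix A. Proof of Lemma 1

If $m_1=0$, the rule makes no offer. Otherwise we scale so that $m_1=1$, and put $m_0=1$.

### A.1. Debts and plans

Define the *debt* after pass $j$ by
$$D_j(c)=\sum_{i\le j}h\,m_ir_i(c)+(1-a_{j+1})m_jr_j(c)-c-\sum_{i\le j}\int_{\pi\ge c}(a_im_i-\pi)\,d\nu_i.$$
Then $D_0(c)=T-c$, inequality (1) says $D_K\le0$, and
$$D_j(c)=D_{j-1}(c)-(1-a_j)(m_{j-1}-m_j)\,r_{j-1}(c)-\int_{\pi\ge c}(m_j-\pi)\,d\nu_j.\tag{A.1}$$

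We view pass $j$ as two moves. In the *drop*, the marginal gain $m$ falls from $m_{j-1}$ to $m_j$ while the clock $a$ stands at $a_j$. In the *rise*, the clock moves continuously to $a_{j+1}$. The rule *issues* probability mass only at prices at most $b=am$, and $\nu_j$ is the mass issued in pass $j$.

Let $\rho$ be the measure issued so far, and let $r(c)=1-\rho[c,\infty)$. By (A.1), the current debt $D$ changes in two ways:

- A drop from $m$ to $m'$ lowers $D(c)$ by $(1-a)(m-m')r(c)$.
- Each unit of mass issued at price $\pi$ lowers $D(c)$ by its *gain* $m-\pi$, for all $c\le\pi$.

The rule keeps a *plan*, which is a measure $\sigma$ on $(b,m]$. We maintain that the plan is *affordable*, meaning $|\rho|+|\sigma|\le1$, and that it *covers* the debt, meaning
$$D(c)\le G(c):=\int_{\pi\ge c}(m-\pi)\,d\sigma\qquad\text{for all }c\ge0.$$

During a rise, the rule issues the part of the plan that $b$ passes. This preserves both properties. Once the plan is empty, the rule stops issuing, and the debt stays non-positive. At the end $b=m$, so the plan is empty and Lemma 1 follows. It remains to specify the initial plan and the response to a drop.

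We use the same letter for a measure and its density.

### A.2. Open states and ordinary drops

An *open state* has numbers $b\le\beta<z<m$, where $\beta$ is the largest value of $b$ so far. Put $s=1/(\beta+z)$ and $d=z-\beta$. The state satisfies three conditions.

- **(I1)** The plan has density $1/(m-\pi)$ on $(\beta,z]$, called the *top block*. It has density at most $s$ on $(b,\beta]$, called the *pending part*. It has no other mass.
- **(I2)** The measure $\rho$ has a density supported on $[0,\beta]$. Moreover $\rho(\pi)\le1/(m-\pi)$ on $[0,b]$, and $(1-a)\rho(\pi)+\sigma(\pi)\le1/m$ on $(b,\beta]$.
- **(I3)** $\delta:=m-z-\beta\ln(m/\beta)\ge0$.

We write $\Phi$ for the mass of the pending part.

At the start of pass 1, the rule issues density $1/(1-\pi)$ on $[0,1/e]$ and sets $\beta=1/e$ and $z=T$. This state is open with $\delta=0$. Its plan covers the debt, and $|\rho|+|\sigma|=1$.

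A rise preserves (I1)–(I3) until the plan is empty. Indeed, when $b$ passes a pending price $\pi$, we have $m-\pi=m(1-a)$, so (I2) gives $\rho(\pi)+\sigma(\pi)\le1/(m-\pi)$. When $\beta$ grows, there is no pending part, and $d\delta/d\beta=1+\ln a\ge0$.

All definitions are invariant under a change of the unit of money. **When analyzing a single drop, we rescale so that it goes from $m=1$ to $m=v$.** In these units $1/e\le a=b\le\beta$. Put
$$\Delta=(1-a)(1-v),\qquad Q(v)=\int_v^1(1-\beta/x)\,dx.$$
For $v\in[\beta,1]$, let $\sigma_v$ consist of the pending part together with the density
$$\min\{s,\ \rho(\pi)(a-\pi)/\pi\}\quad\text{on }(av,a].$$

A drop from an open state is *ordinary* if $v>\beta$ and $Q(v)<d$. The rule responds to it as follows:

1. Issue density $\rho(\pi)\Delta/(v-\pi)$ on $[0,av]$.
2. Make $\sigma_v$ the pending part.
3. Replace $z$ by $z-Q(v)$, and give the new top block density $1/(v-\pi)$.

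The new state is open. The value of $\delta$ is unchanged and $s$ does not decrease. On $[0,av]$ the new density of $\rho$ is $\rho(\pi)(v+\Delta-\pi)/(v-\pi)\le1/(v-\pi)$. On $(av,a]$ we have
$$(1-a)\rho(\pi)+\sigma_v(\pi)\le\rho(\pi)\,\frac{a(1-\pi)}{\pi}\le\frac a\pi\le\frac1v.\tag{A.2}$$

**Lemma 2.** *In an open state, for all $v\in[\beta,1]$ and $c\ge av$,*
$$G(c)-\Delta\,r(c)\le\big(z-Q(v)-\max\{c,\beta\}\big)^++\int_{\pi\ge c}(v-\pi)\,d\sigma_v.$$
*Consequently, the plan covers the debt after an ordinary drop.*

**Proof.** Note that $Q(v)\le(1-v)(1-\beta)\le\Delta$. This settles $c>\beta$, where $r(c)=1$. For $c\le\beta$ it suffices to prove
$$(1-v)\big[(1-a)r(c)-\sigma[c,\beta]\big]+\int_{c\le\pi\le a}(v-\pi)\,d\sigma_v\ge Q(v).\tag{A.3}$$
For $c\in[a,\beta]$, (I2) shows that the bracket is at least $1-a-(\beta-c)\ge1-\beta$, which is enough.

Now let $c\in[av,a)$. For $x\in[v,1]$, put $c_x=\max\{c,ax\}$ and
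$$\Psi(x)=(1-x)\big[(1-a)r(c_x)-\Phi\big]+\int_{c_x}^a(x-\pi)\,d\sigma_v.$$
Then $\Psi(1)=0$, and $\Psi(v)$ is the left side of (A.3). So it suffices to show $-\Psi'(x)\ge1-\beta/x$ almost everywhere. Differentiation gives
$$-\Psi'(x)=(1-a)r(c_x)-\Phi-\sigma_v[c_x,a]-\mathbf 1_{ax>c}\,a(1-a)\big((1-x)\rho(ax)-xs\big)^+.$$
By (I2) and (A.2), the first three terms total at least $1-\beta-a\ln(1/x)$. Write $y=1-x$. Since $\beta\ge a$ and $\ln(1/x)\le(1/x-x)/2$, this total is at least $1-\beta/x+ay^2/(2x)$.

By (I3), $d\le(1-\beta)^2$, so $s\ge1/(1+\beta^2)\ge1/(1+x^2)$. Also $\rho(ax)\le1/(1-ax)$. Put $A=1-a\ge y$ and $k=x/(1+x^2)$. It remains to check that
$$J(A):=\frac{Ay}{y+Ax}-kA\le\frac{y^2}{2x}.$$
The function $J$ is concave, and there are two cases.

- If $x\ge0.55$, then $J'(y)=(1+x)^{-2}-k\le0$. So $J(A)\le J(y)=y^2/((1+x)(1+x^2))\le y^2/(2x)$.
- If $1/e\le x\le0.55$, then $k\ge0.32$ and $y\ge0.45$. The maximum of $J$ is $(y/x)(1-\sqrt k)^2\le0.19\,y/x\le y^2/(2x)$.

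This proves the inequality, and with it coverage for $c\ge av$. For $c<av$, the value of $G(c)-\Delta r(c)$ exceeds its value at $av$ by $\Delta\rho[c,av]$. The mass issued in step 1 removes exactly this excess. □

**Lemma 3.** *If all earlier plans were affordable, then so is the plan after an ordinary drop.*

**Proof.** Put $X=|\rho|+\Phi$ and $Z=m(e^X-1)$.

*Step 1: an ordinary drop does not increase $Z$.* In the units of the drop, $X$ grows by at most $\int_0^a\psi\,d\rho$, where
$$\psi(\pi)=\begin{cases}\Delta/(v-\pi),&\pi\le av,\\(a-\pi)/\pi,&\pi>av.\end{cases}$$
The maximum of $\psi$ is $(1-v)/v$. For smaller $t>0$, the set $\{\psi>t\}$ lies in the interval $(v-\Delta/t,\ a/(1+t))$. Since $\rho(\pi)\le1/(1-\pi)$, its mass is at most $\min\{X,\ln((1-v)(1+t)/t)\}$. Integrating over $t$, and exchanging the two axes, gives
$$\int_0^a\psi\,d\rho\le\int_0^X\frac{1-v}{e^x-1+v}\,dx=\ln\frac{1-(1-v)e^{-X}}{v}.$$
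So the new value $X'$ satisfies $v(e^{X'}-1)\le e^X-1$.

*Step 2: reduction to one case.* We return to the units in which $m_1=1$. The top block has mass $\ln((m-\beta)/(m-z))$. Hence affordability is equivalent to
$$Z\le\varphi(m):=\frac{e\,m\,(\delta+\beta\ln(m/\beta))}{m-\beta}-m.$$
A drop leaves $\beta$ and $\delta$ fixed. With $q=m/\beta-1$,
$$\varphi'(m)=\frac e{q^2}\Big(\chi(q)-\frac\delta\beta\Big),\qquad\chi(q)=q-\frac{q^2}e-\ln(1+q).$$
The function $\chi$ increases up to $q=e/2-1$, where it is below $0.005$, and then decreases. It is negative at $q=1/(e-1)$, which corresponds to $\beta/m=T$.

Let $m'$ be the marginal gain after the drop, and let $\alpha=\beta/m'$. If $\delta\ge0.005\beta$ or $\alpha\le T$, then $\varphi(m')\ge\varphi(m)$, and Step 1 finishes the proof.

*Step 3: the case $\delta<0.005\beta$ and $\alpha>T$.* With $y=1-\alpha<1/e$, we have $\ln(1/\alpha)\ge y+y^2/2+y^3/3$ and $e(1/2+y/3)(1-y)\ge1$. These give $\varphi(m')\ge(e-1)\beta+e\delta/(1-\alpha)$.

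Keep $\alpha$ fixed, and follow the quantity
$$F=Z-(e-1)\beta-\frac{e\delta}{1-\alpha}$$
from the start of the process. It suffices to show that $F\le0$ now. Initially $F=1/(e-1)-T<-0.05$. By Step 1, $F$ can increase only while $\beta$ grows.

While $\beta$ grows, we have $a=\beta/m\le\alpha$, because $\beta/m$ never decreases. Put $t=1+\ln a$. Then $d\delta/d\beta=t\ge1+\ln\beta$, so $\delta\ge\beta\ln\beta+1/e$ at all times. The assumption of this step therefore forces $\beta<0.41$ and $\delta<0.00205$, now and at all earlier times. Moreover,
$$\frac{dF}{d\beta}=\frac{e^X}{1-a}-(e-1)-\frac{et}{1-\alpha}\le1+2t.$$
To verify this inequality, consider two ranges.

- If $a\ge T$, use $e^X\le e$ and $\alpha\ge a$. The derivative is at most $e\ln(1/a)/(1-a)-(e-1)<1.7$, while $t>0.54$.
- If $a\le T$, affordability gives $e^X\le ea(\ln(1/a)+\delta/\beta)/(1-a)\le1.01/(1-a)$. Since $\alpha>T$, it suffices that $1.01/(1-a)^2\le e+(e^2+2)t$. The left side is convex in $t$. At $a=1/e$ the two sides are about $2.53$ and $2.72$, and at $a=T$ they are about $7.46$ and $7.80$.

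Integration gives $F<-0.05+(\beta-1/e)+2\delta<-0.05+0.0422+0.0041<0$. □

The next lemma shows that some issued mass always lies at low prices.

**Lemma 4.** *In an open state, $\rho[0,c)\ge sc$ for all $c\le\beta$.*

**Proof.** Use the units in which $m_1=1$, and put $\Gamma=1/e+z\le1/s$. Every price $\pi\le\beta$ has $\rho(\pi)\ge1/(1-\pi)$, from the time it was first issued.

A price $\pi\le z/e$ has been at most $b$ at all times, because $b\ge m/e$ and $z$ never increases. We claim that such a price has $1/\rho(\pi)\le\Gamma-\pi$. Equality holds initially. An ordinary drop from $m$ to $m'$, with $\Delta=(1-a)(m-m')$, lowers $\Gamma$ by at most $\Delta$. It lowers $1/\rho(\pi)$ by $\Delta/(\rho(\pi)(m'+\Delta-\pi))$, which is at least $\Delta$ by (I2). This proves the claim.

Thus $\rho(\pi)-1/\Gamma$ is at least $\pi/\Gamma^2$ on $[0,z/e]$, and at least $-(1-\Gamma-\pi)^+/\Gamma^2$ on $(z/e,\beta]$. Since $z\ge1/e$, we have $1-\Gamma-z/e\le z/e$. The excess on the first interval therefore covers the deficit on the second, and $\rho[0,c)\ge c/\Gamma\ge sc$. □

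### A.3. Closing drops

At the first drop that is not ordinary, we freeze $\beta$ and $s$. All later states are *closed*: the plan is supported on $(b,\min\{\beta,m\}]$ and has density at most $s$. Rises preserve this property. The conclusion of Lemma 4 also persists, because $\rho$ only grows.

**Lemma 5.** *Suppose that the plan is affordable and covers the debt. After a non-ordinary drop from an open state, or any drop from a closed state, the rule can issue mass at prices at most the new value of $b$ and reach a closed state whose plan is affordable and covers the debt.*

**Proof.** Use the units of the drop, and let $\mu=|\sigma|>0$. Affordability and Lemma 4 give
$$r(c)\ge\mu+sc\qquad(c\le\beta).\tag{A.4}$$
If $v=0$, the new debt is at most $G(0)-(1-a)\mu\le0$, and the rule stops. So assume $v>0$.

*Step 1: parameters.* In a closed state, put $d=E=R=w=0$ and regard the whole plan as pending. In an open state, put
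$$N=1-\beta,\qquad E=\frac dN,\qquad R=-\ln(1-E),\qquad w=\min\Big\{1-v,\ N,\ \frac E{sa}\Big\}.$$
In both cases $\mu=R+\Phi$ and $R\ge E+E^2/2$. Since $\Phi\le s(\beta-a)$ and $saw\le E$,
$$d+\Phi aw\le(1-a)E.\tag{A.5}$$

For an open state we need two estimates on $s$ and $\kappa=d/(sN^2)$. By (I3), and by convexity on $0\le N\le T$,
$$\theta:=\frac d{N^2}\le\sum_{i\ge0}\frac{N^i}{(i+1)(i+2)}\le\frac12+0.26N\le\frac23.$$
We have $1/s=2\beta+\theta N^2$. Hence $(N+\frac13)/s\le\frac23+\frac43N(1-N)\le1$ and $\kappa=2\beta\theta+\theta^2N^2\le1-0.48N-0.07N^2$. It follows that
$$s\ge N+\tfrac13,\qquad\kappa\le\max\{\tfrac34,\tfrac32\beta\}.\tag{A.6}$$

*Step 2: a candidate plan.* Let $v_1=1-w\ge v$. Let $\tau$ be the pending part together with density $s$ on $(av_1,a]$. Then $|\tau|\le\Phi+E\le\mu$.

For $x\in[0,v_1]$, obtain $\tau_x$ by shifting $\tau$ down by $a(v_1-x)$ and deleting the prices above $x$. It has density at most $s$ and is supported on $(ax,\min\{\beta,x\}]$. Define
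$$W_x(c)=\int_{\pi\ge c}(x-\pi)\,d\tau_x,\qquad L_x(c)=G(0)-(1-a)(1-x)(\mu+sc).$$
The debt after the drop is at most $G(c)-\Delta r(c)$. This function is non-increasing in $c$, and by (A.4) it is at most $L_v(c)$ for $c\le\beta$. We claim that
$$G(c)-\Delta r(c)\le W_v(c)\qquad(c\ge av).\tag{A.7}$$

In an open state we have $Q(v_1)\ge d$. If $w=N$, this is (I3). If $w=1-v<N$, it holds because the drop is not ordinary. If $w=E/(sa)$, then $w\ge2E$, and concavity of $1-\beta/x$ gives $Q(v_1)\ge wN/2\ge d$. So Lemma 2 yields
$$G(c)-(1-a)w\,r(c)\le W_{v_1}(c)\qquad(c\ge av_1).$$
In a closed state this is an identity.

Put $\Delta'=(1-a)(v_1-v)$. Passing from $\tau$ to $\tau_v$ lowers the gain of each unit of mass by at most $\Delta'$. It also moves mass at most $sa(v_1-v)$ below $c$, and each unit of that mass has gain at most $(1-a)v$. Hence, for $c\ge av_1$,
$$W_v(c)\ge W_{v_1}(c)-\Delta'(\mu+sav)\ge W_{v_1}(c)-\Delta'r(c).$$
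This proves (A.7) for $c\ge av_1$.

The range $av\le c<av_1$ is nonempty only if $w<1-v$. In that case, Step 3 shows that
$$L_x(ax)\le W_x(ax)\qquad(0\le x\le v_1).\tag{A.8}$$
On this range, $W_v(c)$ is at least the linear function $W_v(av)-s(1-a)v(c-av)$. That function is at least $L_v$ at $c=av$, by (A.8) with $x=v$. It is also at least $L_v$ at $c=av_1$, by (A.8) with $x=v_1$ and the inequality $W_v(av)\ge W_{v_1}(av_1)-\Delta'\mu$. Since $L_v$ is linear, (A.7) follows.

*Step 3: proof of (A.8).* A unit of pending mass at price $\pi$ contributes $1-\pi$ to $G(0)$, and at least $1-\pi-(1-a)(1-x)-aw$ to $W_x(ax)$. So it suffices to prove
$$d+\Phi aw\le(1-a)(1-x)(R+sax)+Y(x),\tag{A.9}$$
where $Y(x)=s\int_0^{aw}((1-a)x-\xi)^+d\xi$.

This is trivial in a closed state. If $w=E/(sa)$, then $(1-x)(R+sax)\ge(1-x)E+xE=E$, and (A.5) applies.

There remains the case $w=N$, in which $v_1=\beta$. Rescaling $\xi$ shows that $Y(x)\ge(x/\beta)^2Y(\beta)$. With this lower bound in place of $Y(x)$, the right side of (A.9) is concave in $x$, because $Y(\beta)\le s(1-a)^2\beta^2/2$ and $a>1/3$. So we check only the two endpoints. At $x=0$, use (A.5).

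At $x=\beta$, we have $Y(\beta)=saN((1-a)\beta-aN/2)$. Put $\omega=N/(1-a)\le1$. Substituting $d=\kappa sN^2$, $\Phi\le s(\beta-a)$ and $R\ge E+E^2/2$ reduces (A.9) to
$$\omega\Big(1-\kappa-\frac a2\Big)+\frac{\kappa^2sN^2}{2a}\ge1-2\beta.\tag{A.10}$$

If $\beta\ge1/2$, then (A.6) gives $1-\kappa-a/2\ge1-2\beta$. The right side is non-positive, so (A.10) holds.

If $\beta<1/2$, then $\kappa\le3/4$, $\omega\ge0.79$, $s\ge5/6$ and $1-2\beta\le0.265$. Also $1-\kappa-a/2\ge(3/4-\kappa)+(1-2\beta)/4$ and $N^2\ge4\beta(1-2\beta)$. So the left side of (A.10), divided by $1-2\beta$, is at least
$$2.9\,(\tfrac34-\kappa)+0.19+\tfrac53\kappa^2.$$
This expression decreases on $[0,3/4]$ and exceeds 1 at $\kappa=3/4$. This proves (A.8).

*Step 4: the response.* Let $\bar D=G(av)-\Delta r(av)$. If $\bar D\le0$, issue an atom of mass $\mu$ at $av$ and stop. Its gain $\mu(1-a)v$ is at least $L_v(0)$, so no positive debt remains.

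If $\bar D>0$, delete the lowest prices from $\tau_v$ until its total gain is $\bar D$, and take the result as the new plan. Its gain function is $\min\{W_v,\bar D\}$, so by (A.7) it covers every $c\ge av$. In addition, issue:

- density $s\Delta/(v-\pi)$ on $[0,av]$;
- an atom of mass $(L_v(av)-\bar D)/((1-a)v)$ at $av$.

For $c\le av$, the newly issued and planned mass at prices at least $c$ has total gain exactly $L_v(c)$. So the debt is covered.

*Step 5: affordability.* Let $\mu'$ be the mass issued and planned in the case $\bar D>0$. We must show $\mu'\le\mu$. Put
$$H=\int(\pi-a)\,d\sigma,\qquad H'=\int(\pi-av)\,d\tau_v.$$
Then $L_v(0)=\mu(1-a)v-H$. Integrating the identity $(1-a)v=(v-\pi)+(\pi-av)$ over the new mass gives
$$(1-a)v\,(\mu'-\mu)\le H'-H-s\Delta v\big(a+(1-a)\ln(1-a)\big).$$
The last factor is at least $a^2/2+a^3/6$. So it suffices to prove
$$H'-H\le\tfrac12\,s\,(1-a)\,v(1-v)\,a^2(1+a/3).\tag{A.11}$$

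Let $\xi_0=\min\{aw,(1-a)v\}$. The pending part contributes at most $\Phi aw$ more to $H'$ than to $H$. The rest of $\tau_v$ contributes $s\xi_0^2/2$ to $H'$. The top block contributes $(1-a)R-d$ to $H$. By (A.5) and $E\ge s\xi_0$,
$$H'-H\le\tfrac12s\xi_0^2-(1-a)(R-E)\le\tfrac12s\xi_0^2\big(1-(1-a)s\big).$$
In a closed state $\xi_0=0$, and we are done.

In an open state, $\xi_0\le aN$ and $\xi_0\le\min\{a(1-v),(1-a)v\}\le v(1-v)$. Put $A=1-a\ge N$ and $k=1/A-1/3$. By (A.6), inequality (A.11) follows from
$$N(k-N)\le a+a^2/3.$$
If $k\ge2A$, the left side is at most $A(k-A)=a+a^2/3-(2a-1)^2/3$. If $k<2A$, it is at most $k^2/4<T^2<0.4<a+a^2/3$. □

By induction over the moves, Lemmas 2, 3 and 5 show that the plan is always affordable and covers the debt. The rule uses only the marginal gains seen so far, and in pass $j$ it issues only prices at most $a_{j+1}m_j$. This proves Lemma 1. □

## Appendix B. Proof of Theorem 4

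**Part (a).** Assume $B=1$ and $C\ge1$. Call a sequence of integers $k_0,k_1,\ldots$, each at least $\ell$, *admissible* if two conditions hold for every $i$:

- $Ck_i\ge i$;
- either $k_i=\ell$, or some $k_i$ of the numbers $t_j=1/(Ck_j-j+1)$ with $j<i$ have sum at most 1.

Suppose that an infinite admissible sequence exists, and let $\kappa=\limsup k_i/i\in[1/C,1]$. For any $\gamma>C\kappa-1$, we have $t_j\ge1/(\gamma j)$ for all $j$ from some $j_0\ge1$ on. If $k_i>\max\{\ell,j_0\}$, the second condition gives
$$1\ge\frac1\gamma\sum_{j=i-k_i+j_0}^{i-1}\frac1j\ge\frac1\gamma\ln\frac i{i-k_i+j_0}.$$
Hence $\kappa\le1-e^{-\gamma}$. Let $\gamma$ decrease to $\gamma_0=C\kappa-1$. Then $\gamma_0>0$, because $\kappa>0$, and
$$C=\frac{1+\gamma_0}\kappa\ge\frac{1+\gamma_0}{1-e^{-\gamma_0}}\ge C^*,$$
a contradiction. Each $k_i$ has finitely many possible values. By König's lemma, the lengths of admissible sequences are therefore bounded.

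Now fix an auction and answer its offers as follows. When $i$ sellers have accepted, let $k_i$ be the larger of $\ell$ and the greatest number of them whose prices fit in the budget. If the next offer is at least $t_i$, give that seller cost 0, so that she accepts. Otherwise give her cost $t_i$, so that she rejects. Halt as soon as $Ck_i<i$, or as soon as $\lfloor1/t_i\rfloor$ offers have been rejected at the current value of $i$. Then give every remaining seller cost 1.

In the first halting case, $\mathrm{OPT}\ge i>Ck_i$. In the second, $\mathrm{OPT}\ge i+\lfloor Ck_i-i+1\rfloor>Ck_i$. All accepted prices are positive, so a seller who accepts after the halt can only be bought alone. The auction therefore buys at most $k_i$ sellers, and $\mathrm{OPT}\ge\ell$.

The sequence $(k_i)$ is admissible until the halt. So the halt occurs within a number of offers that depends only on $C$ and $\ell$. If the auction ends before the halt, give all remaining sellers cost 0. For large $n$ this also gives the claim.

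**Part (b).** Let $\gamma\approx1.146$ attain the minimum that defines $C^*$, and assume $v_{\max}>0$. Process the sellers in any order, with $A$ the list of those who have accepted so far. Offer $u$ the price
$$p(u)=\frac{B\,f(u\mid A)}{\gamma\,(f(A)+v_{\max})}.$$
Let $F$ be the final value of $f(A)$. A seller who rejected has final marginal gain at most $\gamma(F+v_{\max})\,c(u)/B$. So submodularity gives $\mathrm{OPT}\le(1+\gamma)F+\gamma v_{\max}$. If $F=0$, the empty set satisfies the claim.

Otherwise, let $A'$ be the shortest prefix of the final list with $f(A')\ge e^{-\gamma}F$, and buy the rest $S$ of the list. Each $u\in S$ is paid at most $(B/\gamma)\ln(f(A\cup\{u\})/f(A))$, where $A$ is the list at her turn. These bounds telescope to at most $B$. Finally,
$$f(S)\ge F-f(A')\ge(1-e^{-\gamma})F-v_{\max}\ge\mathrm{OPT}/C^*-2v_{\max}.\qquad\square$$
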